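# Short Plans for STRIPS$_1^1$ Tasks with Few Surplus Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

It is open whether solvable planning tasks with one precondition and one effect per action always have plans of polynomial length. The basic scalable example is a ring of $2n$ actions on $n$ variables with one action added, and its plans grow quadratically. We ask how much length added actions can buy. For every fixed $q$, if the literals have altogether at most $q$ achievers beyond their first, the longest shortest plans have length $\Theta(n^2)$. More generally, we measure a task by its *surplus* $r$, the largest excess of edges over literals in a cluster of cycles of its literal graph. Shortest plans have length at most $f(r)\,n^3$ for a doubly exponential function $f$, and plan existence is NP-complete for every fixed bound on $r$. For $r=o(n)$, shortest plans have length $2^{o(n)}$. The case of unrestricted surplus remains open.

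## Introduction

Bylander (1994) classified propositional STRIPS planning (Fikes and Nilsson 1971) by the number of preconditions and effects per action. With one effect and two preconditions, plan existence is PSPACE-complete, even for acyclic causal graphs (Jonsson, Jonsson, and Lööw 2014). With one effect and one precondition, the fragment STRIPS$_1^1$, it is NP-hard. Membership in NP would follow from the *small solution hypothesis*, which says that shortest plans have polynomial length.

Edelkamp et al. (2026) support this hypothesis with scalable families of tasks. Their family $\mathcal P_n$ arranges all $2n$ literals in a ring and adds a single action. This suggests the following question: *can a fixed number of added actions ever raise the growth of shortest plans above quadratic?* An added action is a switch between two routes. One might expect that $q$ switches can couple several long rings like the wheels of an odometer, giving plans of length $n^{\Omega(q)}$.

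We show that they cannot. If there are at most $q$ achievers beyond one per literal, shortest plans have length $O(n^2)$, and only the constant depends on $q$ (Corollary 1).

This is a special case of a bound that allows any number of actions outside the cycles of the literal graph. Let $r$ be the surplus of the task, and let $d\le n$ be the largest number of nontrivial strongly connected components on a path of that graph. Shortest plans have length at most

$$f(r)\,(d+1)\,n^2 \qquad\text{and at most}\qquad \Bigl(2+\frac{n}{r+1}\Bigr)^{O(r+1)},$$

where $f$ is doubly exponential (Theorems 1 and 2). So a counterexample to the hypothesis needs unbounded surplus, and plans of length $2^{\Omega(n)}$ need surplus $\Omega(n)$.

The main step holds for all STRIPS$_1^1$ tasks. Some shortest plan splits into polynomially many segments, each of which is deterministic in a precise sense. The surplus is needed only to bound the length of a segment.

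## STRIPS$_1^1$

Let $V$ be a set of $n$ propositional variables. The complement of a literal $l$ is $\bar l$. A set of literals is *consistent* if it contains no complementary pair, and a *state* is a consistent set of $n$ literals. The action $\langle z,y\rangle$ applies in states containing $z$ and makes $y$ true. We call it an *achiever* of $y$.

A *task* $\langle V,A,s_I,s_G\rangle$ has an action set $A$, an initial state $s_I$ and a consistent goal $s_G$. A *plan* leads from $s_I$ to a state containing $s_G$. Our upper bounds allow partial goals, and our lower bounds use complete goal states. Statements about shortest plans refer to solvable tasks.

We assume that the precondition and the effect of an action belong to different variables. Actions $\langle y,y\rangle$ can be dropped. Actions $\langle\bar y,y\rangle$ and actions without a precondition can be given, as their precondition, one new variable that is always true. This preserves shortest plan lengths and gives no literal more achievers. All parameters refer to the task after this normalization.

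## Precursor Work

Edelkamp and Jonsson (2024) introduced $\mathcal P_n$ and two further families, and inferred at most quadratic growth from computed plan lengths. Edelkamp et al. (2026) introduced the literal graph and the overlap tree. They determined the maximum plan length for $n=5,6$, and proved the bound $3\cdot 2^{n-2}$ for their *good* tasks with $n\ge16$. Their appendix reports an unsuccessful machine-generated attempt to derive a cubic bound from the strongly connected components of the literal graph.

Brafman and Domshlak (2003) proved a quadratic bound for single-effect actions when the causal graph is acyclic and has at most one directed path between any two variables. Our tasks may have strongly connected causal graphs. Unique achievers alone do not give short plans: with unboundedly many preconditions they allow exponential ones (Bäckström and Nebel 1995).

The closest result for Petri nets is that of Desel and Esparza (1995), who bound shortest firing sequences polynomially in safe marked graphs and related classes. The direct translation of a task is generally not a marked graph, since a literal is both tested and destroyed. We use a different net, which describes only suitably chosen shortest plans.

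Several ingredients are borrowed:

- Counting passages between strongly connected components follows Nebel's (2024) treatment of directed multi-agent pathfinding.
- Letting a pebble wait for a later one resembles the pruning of trajectories by Esparza, Raskin, and Weil-Kennedy (2019).
- We use token counts on paths of marked graphs (Commoner et al. 1971), Keller's (1975) commutation argument, and the balance equations of Lee and Messerschmitt (1987).

These steps are proved below. The only result we use without proof is Rackoff's coverability bound.

## Literal Graph

The *literal graph* has the literals as nodes and an edge from $z$ to $y$ for each action $\langle z,y\rangle$. An edge or literal is *cyclic* if it lies on a directed cycle.

**Definition 1.** Join two variables if a cyclic edge connects literals of them. The connected components of this graph on $V$ are the *clusters*. The *surplus* of a cluster is its number of cyclic edges minus its number of cyclic literals. The surplus $r$ of the task is the maximum over its clusters. Its *depth* $d$ is the largest number of strongly connected components with more than one literal that are met by a directed path.

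Thus $r=0$ means that each such component is a simple cycle, with arbitrary edges between the components. The tasks $\mathcal P_n$ have $r=d=1$.

A cyclic edge is *rigid* if no other cyclic edge has the same tail or the same head. In a cluster, at most $2r$ cyclic edges share their tail with another one, and at most $2r$ share their head. So a cluster has at most $4r$ non-rigid cyclic edges.

Joining variables by rigid edges only splits the clusters into *blocks*. A variable and its literals are *slow* if its block contains a literal that is not cyclic, and *fast* otherwise.

## Pebbles

We read plans backwards. A *position* is a consistent set $T$ of literals, each carrying a pebble. The action $\langle z,y\rangle$ gives the *move* $y\to z$. This move is legal if $y\in T$ and $\bar z\notin T$, and it leads to $(T\setminus\{y\})\cup\{z\}$. It *leaves* $y$, *enters* $z$, and *touches* their two variables. If $z\in T$, the move is a *merge* and the moving pebble disappears. A position is *final* if $T\subseteq s_I$.

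Let $\delta(T)$ be the length of a shortest plan with goal $T$. The last action of such a plan has its effect in $T$. Hence $\delta(T)$ is also the least number of moves from $T$ to a final position. This is ordinary regression.

A sequence $\sigma$ of moves from $T$ to $T'$ is *tight* if $\delta(T)=|\sigma|+\delta(T')<\infty$. Contiguous parts and concatenations of tight sequences are tight, and no tight sequence repeats a position. An *optimal play* is a tight sequence from $s_G$ to a final position. We use two simple facts.

- **(F1)** If $\sigma$ is tight from $T$ to $T'$, then any sequence from $T$ to a subset of $T'$ has at least $|\sigma|$ moves. It is tight if it has exactly $|\sigma|$ moves. This holds because $\delta$ is monotone under inclusion.
- **(F2)** From a subset of $T$ we can *follow* a sequence that starts in $T$, by skipping every move whose source has no pebble. The position then stays a subset of the original one.

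**Lemma 1.** *If a move of a tight sequence leaves $y$, then the next move touching that variable, if there is one, enters $\bar y$.*

**Proof.** Otherwise it enters $y$. Omit the first move, let its pebble rest on $y$, and follow the other moves up to the one entering $y$. The resting pebble obstructs none of them. We reach a subset of the same position with fewer moves, contrary to (F1). □

**Lemma 2.** *Let $\sigma$ be a tight sequence from $T$, and let $y\to z$ be a move. Suppose the first move $e$ of $\sigma$ touching the variable of $y$ leaves $y$, and that either*

*(a) $z\in T$, or*

*(b) $z,\bar z\notin T$, and the first move $g$ of $\sigma$ touching the variable of $z$ enters $z$.*

*Then some tight sequence from $T$ of length $|\sigma|$ begins with $y\to z$. If (b) holds and $e$ and $g$ are different steps of $\sigma$, this sequence contains a merge on $z$.*

**Proof.** Play $y\to z$, and then follow $\sigma$ from $T\setminus\{y\}$. In case (b) there is an additional pebble on $z$. It obstructs nothing before $g$, and after the turn of $g$ our position is again a subset of the original one.

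The move $e$ is skipped, because $y$ has no pebble at its turn. So the new sequence has at most $|\sigma|$ moves. By (F1) it is tight and no other move is skipped. In particular, if $g$ is a different step from $e$, then $g$ is played, and it is a merge. □

Call a move in a sequence

- *slow* if both its variables are slow,
- *regular* if both are fast, its edge is cyclic, and it is not a merge,
- *irregular* otherwise.

**Lemma 3.** *In an optimal play, each slow literal is left at most $4(d+1)n$ times. For each cluster, at most $N=(20r+2)(d+1)n$ irregular moves touch a fast variable of that cluster.*

**Proof.** Let $c(l)$ count the moves leaving $l$. By Lemma 1, $|c(l)-c(\bar l)|\le1$. There are at most $n$ pebbles and fewer than $n$ merges. Each pebble walks backwards in the literal graph, so $c(l)\le n$ if $l$ is not cyclic.

Call a move a *crossing* if its edge is not cyclic but one of its two literals is. A pebble enters and leaves each strongly connected component at most once, so there are at most $2dn$ crossings.

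Suppose the edge of $y\to z$ is rigid. Every other move leaving $y$ or entering $z$ is then a crossing. Hence $|c(y)-c(z)|$ is at most one plus the number of crossings leaving $y$, crossings entering $z$, and merges on $z$.

Sum these estimates along a simple path of variables in a block, passing from $l$ to $\bar l$ where necessary. Each crossing is counted at most twice and each merge at most once. So the values of $c$ in a block differ by at most $4dn+3n$, which proves the first claim. It also follows that a slow literal is entered at most $5(d+1)n$ times.

An irregular move touching a fast variable of the cluster is a merge, a crossing, or a move along a cyclic edge of the cluster with one slow end. Such an edge is not rigid. The number of these moves is therefore at most $n+2dn+4r\cdot5(d+1)n\le N$. □

## Compilation Schemes

### From plays to Petri nets

We build a particular optimal play in *segments*. From the current position, consider the tight sequences that end with their first irregular move, and those that reach a final position without an irregular move. Among them, choose one with the fewest regular moves. If it ends with an irregular move, repeat from there.

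Slow and regular moves touch different variables, so they commute. We may thus write a segment as slow moves, followed by a sequence $\rho$ of regular moves, followed by an irregular move $\mu$. In the last segment $\mu$ is absent. Fix a segment, and let $T$ be the position where $\rho$ starts. Our choice ensures:

> **(∗)** In a tight sequence from $T$, every irregular move is preceded by at least $|\rho|$ moves.

We define a Petri net with two places $\mathrm{on}(l)$ and $\mathrm{next}(l)$ for every fast literal $l$. Its transitions are the moves $y\to z$ along cyclic edges between fast variables. Such a transition consumes tokens from $\mathrm{on}(y)$ and $\mathrm{next}(z)$, and produces tokens on $\mathrm{next}(\bar y)$ and $\mathrm{on}(z)$. Each fast variable has one token, which travels around the cycle

$$\mathrm{next}(l),\quad \mathrm{on}(l),\quad \mathrm{next}(\bar l),\quad \mathrm{on}(\bar l).$$

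Initially the token is on $\mathrm{on}(l)$ if $l\in T$. If the variable has no pebble, the token is on $\mathrm{next}(l)$, where $l$ is its first literal entered in $\rho\mu$. If there is no such literal, either choice will do.

By Lemma 1, $\rho$ is a firing sequence. Conversely, every firing sequence is a sequence of regular moves from $T$.

Let $P(t)$ be the number of occurrences of transition $t$ in $\rho$. A firing sequence is *admissible* if it fires each $t$ at most $P(t)$ times. We write $\sigma|_v$ for the subsequence of moves of $\sigma$ that touch $v$. A *rearrangement* of $\rho$ is obtained by repeatedly swapping adjacent moves that touch no common variable. It is again a tight firing sequence, with the same final marking.

The next lemma is the determinism announced in the introduction.

**Lemma 4.** *Every admissible sequence $\sigma$ extends to a rearrangement $\sigma\rho'$ of $\rho$. In particular, $\sigma$ is tight, and $\sigma|_v$ is a prefix of $\rho|_v$ for every variable $v$.*

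**Proof.** We use induction on $|\sigma|$. Let $\sigma\rho'$ be a rearrangement, and let $\sigma t$ be admissible, where $t$ is $y\to z$. Then $t$ occurs in $\rho'$.

Let $e$ and $g$ be the first moves of $\rho'$ touching the variables of $y$ and of $z$, respectively. Since $\mathrm{on}(y)$ and $\mathrm{next}(z)$ are marked after $\sigma$, the move $e$ leaves $y$ and $g$ enters $z$.

If $e$ and $g$ are different steps, apply Lemma 2(b) to $\rho'$. We obtain a tight sequence from $T$ of length $|\rho|$ with a merge on the fast literal $z$. This contradicts (∗). So they are the same step. That step is an occurrence of $t$, and it can be swapped to the front of $\rho'$. □

**Lemma 5.** *Suppose the segment ends with an irregular move $\mu$. If an admissible sequence $\sigma$ puts the tokens of the fast variables of $\mu$ on the same places as $\rho$ does, then it fires every $t$ exactly $P(t)$ times.*

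**Proof.** Let $\mu$ be $y\to z$, and take $\rho'$ from Lemma 4. The two variables of $\mu$ carry the same pebbles after $\sigma$ as after $\rho$. We check that Lemma 2 applies to $\rho'\mu$.

The literal $y$ has a pebble and $\rho'$ has no merge. So the first move touching its variable leaves $y$. If $z$ has a pebble, we are in case (a). Otherwise the variable of $z$ has no pebble, because $\mu$ is legal. If this variable is slow, the first move touching it is $\mu$. If it is fast, then $\mathrm{next}(z)$ is marked after $\rho$, by Lemma 1 and the choice of the initial marking. It is then marked after $\sigma$ too. Either way we are in case (b).

Hence $\sigma\mu$ is tight, and $\mu$ is still irregular there. By (∗), $|\sigma|\ge|\rho|$. □

### From Petri nets to counters

No transition connects different clusters, so we now consider one cluster. Let $m\le 2n+r$ be its number of transitions.

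Declare *special* every fast variable of the cluster that is incident with a non-rigid cyclic edge, and up to two further fast variables of our choice. There are at most $8r+2$ special variables. A transition is *visible* if it touches a special variable. A variable has at most four rigid edges, so there are at most

$$s=36r+8$$

visible transitions.

A fast variable that is not special has exactly four transitions. Each of its places has one producer and one consumer. Let $D$ be the directed multigraph on the transitions with an arc for each such place, from its producer to its consumer.

Let $w(a,b)$ be the least initial number of tokens on a path from $a$ to $b$ in $D$. We put $w(a,a)=0$, and $w(a,b)=\infty$ if there is no path. After each transition $t$ has fired $h(t)$ times, the least number of tokens on such a path is

$$x_{ab}=w(a,b)+h(a)-h(b).$$

We keep only the following counters:

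- the places of the special variables,
- the budget $P(a)-h(a)$ of each visible transition $a$,
- the number $x_{ab}$ for distinct visible $a,b$ with $w(a,b)<\infty$.

There are at most $k=s^2+2s$ counters. Invisible transitions do not change them, and each visible transition adds a fixed vector with entries in $\{-1,0,1\}$. A visible transition is *enabled* at a counter vector if it makes no counter negative. A *run* is a sequence of successively enabled visible transitions. It starts at the initial vector unless stated otherwise.

**Lemma 6.** *The visible transitions of an admissible sequence form a run. Conversely, every run, with counts $h$, is the visible part of an admissible sequence that fires each transition $t$ exactly*

$$\max\Bigl(0,\ \max_{b\text{ visible}}\bigl(h(b)-w(t,b)\bigr)\Bigr)\tag{1}$$

*times. Extending the run extends this sequence.*

**Proof.** The first claim holds because the counters are nonnegative along an admissible sequence.

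For the converse, suppose $\sigma$ realizes a run in this way, and the visible transition $b$ is enabled next. Let $U$ be the set of transitions from which a path of currently empty places leads to $b$ in $D$, including $b$ itself. No other visible transition $a$ lies in $U$, because $x_{ab}\ge1$.

Take $\rho'$ from Lemma 4. It contains $b$, whose budget is positive. The producer of an empty place must fire before its consumer can. So all of $U$ occurs in $\rho'$, and the first occurrences are ordered along the empty paths.

Fire the members of $U$ once each, in this order. Each input place that is an arc of $D$ is either marked already, with no other consumer, or is filled by an earlier member of $U$. The remaining input places belong to special variables. Only $b$ needs them, and they are marked since $b$ is enabled.

The extended sequence is admissible. The transitions fired are exactly those $t$ with $x_{tb}=0$, which preserves (1). □

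The number in (1) is at most the length of the run. Short runs are provided by the following theorem of Rackoff (1978), with the bound of Künnemann et al. (2023, Lemma 3.5).

**Rackoff's bound.** *There is a number $R=R(k)=2^{2^{O(k)}}$ with the following property. Consider a vector addition system with at most $k$ counters, updates in $\{-1,0,1\}$, and any start vector. If some run makes all counters in a given set positive at the same time, then a run of length at most $R$ does so.*

It is essential that $R$ does not depend on the start vector, and hence not on $n$.

## Shortest Plans in Tasks of Small Surplus

**Lemma 7.** *In a segment ending with an irregular move $\mu$, we have $P(t)\le R$ for every transition $t$. If $\mu$ touches no fast variable of the cluster of $t$, then $P(t)=0$.*

**Proof.** Declare the fast variables of $\mu$ special. They lie in at most two clusters. In each of these, the visible part of $\rho$ is a run that marks certain places of these variables. By Rackoff's bound, a run of length at most $R$ marks the same places. Lift these short runs by Lemma 6, concatenate them, and apply Lemma 5. □

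The last segment needs another argument. We fix a cluster again, and first show that its special variables behave periodically. Put $K=(R+2)^k$.

**Lemma 8.** *There are words $\alpha,\beta$ of visible transitions, with $|\alpha|\le K$ and $|\beta|\le2sK$, such that the following holds for every special variable $v$. The word $\rho|_v$ is a prefix of $\alpha|_v\,\beta|_v\,\beta|_v\cdots$, and $\beta|_v$ has no net effect on the places of $v$.*

**Proof.** We allow counters to have the value $\infty$. A *conflict* is a vector at which two different transitions with a common special variable are enabled. A vector is *conflict-free* if no run from it reaches a conflict. By Lemmas 4 and 6, the next transition on a special variable $v$ is dictated by $\rho|_v$. So the initial vector is conflict-free.

*Runs agree on each variable.* Let $x$ be conflict-free, let $a$ be enabled at $x$, and let $\tau$ be a run from $x$. Two transitions without a common special variable decrease disjoint sets of counters. Hence $a$ stays enabled along $\tau$ until it fires, and the transitions before it share no special variable with it.

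We can therefore move $a$ to the front of $\tau$, after appending it if it does not occur. The move to the front changes no subsequence $\tau|_v$ for special $v$. Repeating this along a second run from $x$ shows that, for any two runs, the subsequences on $v$ are prefixes of a common word.

Let $W_v(x)$ be the finite or infinite limit of these subsequences. If $a$ leads from $x$ to $x'$, the same argument gives $W_v(x)=a|_v\,W_v(x')$.

*Large counters can be forgotten.* Let $\hat x$ arise from $x$ by replacing all entries greater than $R$ with $\infty$. If $x$ is conflict-free, so is $\hat x$. Indeed, a run from $\hat x$ to a conflict also works with sufficiently large finite values in place of $\infty$. Enabling two given transitions means making certain counters positive. By Rackoff's bound, a run of length at most $R$ does this, and that run also reaches a conflict from $x$. Moreover, $W_v(x)$ is a prefix of $W_v(\hat x)$.

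*A finite system.* Apply $x\mapsto\hat x$ initially and after every step. This gives a system with at most $K$ vectors, and all reachable ones are conflict-free. Let $\alpha$ be a shortest path to a vector $x^*$ in a terminal strongly connected component. Let $\beta$ be a closed walk at $x^*$ that uses every transition enabled anywhere in this component. At most $2K$ steps per transition suffice, and $\beta$ may be empty.

The set of infinite entries is constant on the component, so the runs from $x^*$ are exactly the walks in it. Thus $W_v(x^*)=\beta|_v\,\beta|_v\cdots$, also when $\beta|_v$ is empty. By the previous two steps, $\rho|_v$ is a prefix of $\alpha|_v\,W_v(x^*)$.

Finally, the places of $v$ hold at most one token and never become infinite. So the closed walk $\beta$ has no net effect on them. □

Put $L=2sK(R+1)$, so that $|\alpha|+|\beta|\le L$.

**Lemma 9.** *In every segment, $P(t)\le L^{5s}m$ for every transition $t$ of the cluster.*

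**Proof.** Let $Q(a)$ count the occurrences of $a$ in $\beta$. Form a multigraph on the transitions with two kinds of links, each carrying a ratio $\lambda$.

- If $a$ and $b$ share a variable that is not special, link them with ratio $1$.
- If $a$ and $b$ share a special variable and both occur in $\beta$, link them with ratio $Q(b)/Q(a)$ in the direction from $a$ to $b$.

Every link satisfies $|P(b)-\lambda P(a)|\le L^2$. For the first kind, this is because the four transitions of the variable fire cyclically. For the second kind, Lemma 8 gives an integer $j$ such that $P(a)-jQ(a)$ and $P(b)-jQ(b)$ both lie between $0$ and $L$.

A simple path or cycle has at most $m$ links, and at most $s$ of the second kind. The product $\Lambda$ of its ratios is therefore a quotient of two integers between $1$ and $L^s$. If it leads from $a$ to $b$, then

$$|P(b)-\Lambda P(a)|\le L^{s+2}m\le L^{2s}m.\tag{2}$$

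Suppose $P(t_0)>L^{5s}m$, and let $C$ be the connected component of $t_0$. By (2),

$$P(t)>2L^{3s}m\quad\text{for all }t\in C.\tag{3}$$

Every visible transition in $C$ occurs in $\beta$, since the others fire at most $|\alpha|$ times. We derive a contradiction by finding a repeated position.

*A common period.* A cycle in $C$ with $\Lambda\ne1$ would have $|1-\Lambda|\ge L^{-s}$. Then (2) would give $P(a)\le L^{3s}m$ on that cycle, contrary to (3). So the product $\Lambda(t)$ along a path from $t_0$ to $t$ does not depend on the path.

Let $\Pi\le L^s$ be the product of the numbers $Q(a)$ over the visible $a\in C$. The denominator of $\Lambda(t)$ divides $\Pi$. Hence $\Delta(t)=\Pi^2\Lambda(t)$ is a positive multiple of $\Pi$, and $\Delta(t)\le L^{3s}$.

Consider a variable $v$ touched by $C$. If $v$ is not special, $\Delta$ is equal on its four transitions. If $v$ is special, there is an integer $j_v$ with $\Delta(a)=j_vQ(a)$ for all $a$ in $\beta|_v$.

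*Passing the initial part.* Suppose a run has fired a visible $a$ fewer than $P(a)$ times. By Lemmas 4 and 6 it can be continued until $a$ is enabled, and by Rackoff's bound $R$ steps suffice. So some run of length at most $sK(R+1)\le L$ fires every visible $a$ at least $\min(K,P(a))$ times.

Lift this run to an admissible $\sigma$ that fires each transition at most $L$ times, and take $\rho'$ from Lemma 4. For a special variable $v$, either $\rho'|_v$ is empty, or its first transition has already fired at least $K\ge|\alpha|$ times. In both cases $\rho'|_v$ is a contiguous part of $\beta|_v\,\beta|_v\cdots$.

*A repeated position.* For each $t\in C$, select its first $\Delta(t)$ occurrences in $\rho'$. They exist by (3). On each variable $v$ touched by $C$, the selected moves form a prefix of $\rho'|_v$ consisting of whole periods. The period has length $|\beta|_v|$ if $v$ is special, and length four otherwise.

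So the selected moves can be swapped to the front of $\rho'$, and together they leave the marking unchanged. A rearrangement of $\rho$ thus repeats a position, although it is tight. □

**Theorem 1.** *There is a function $f(r)=2^{2^{O(r^2+1)}}$ such that every solvable STRIPS$_1^1$ task with $n$ variables, surplus $r$ and depth $d$ has a shortest plan in which each variable changes at most $f(r)(d+1)n$ times. Its length is at most $f(r)(d+1)n^2$.*

**Proof.** Take the optimal play built from segments. It suffices to bound how often a literal is left. For slow literals this is Lemma 3.

A fast literal is left by at most $N$ irregular moves, and it is the source of at most $r+1$ transitions. By Lemmas 3 and 7, each of these fires at most $NR$ times in all segments before the last. By Lemma 9, it fires at most $L^{5s}(2n+r)$ times in the last segment. Both $R$ and $L^{5s}$ are at most $2^{2^{O(r^2+1)}}$. □

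We can now answer the question from the introduction. A task has $q$ *extra achievers* if $q$ actions remain after removing one achiever of every literal that has one.

**Corollary 1.** *For every fixed $q\ge0$, the maximum length of a shortest plan over STRIPS$_1^1$ tasks with $n$ variables and at most $q$ extra achievers is $\Theta(n^2)$.*

**Proof.** Counting cyclic edges by their heads gives $r\le q$. A path enters a nontrivial strongly connected component only at a literal with at least two achievers, so $d\le q+1$. Theorem 1 gives the upper bound.

For the lower bound, take the familiar copy chain. The variable $v_1$ can be set freely, and the other actions are $\langle v_i,v_{i+1}\rangle$ and $\langle\bar v_i,\bar v_{i+1}\rangle$. There are no extra achievers. All variables start false, and the goal values alternate, with $v_n$ true. The goal is reached by setting $v_n,v_{n-1},\dots,v_1$ in turn.

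In any plan, $v_i$ changes at least as often as $v_{i+1}$, and the two counts have different parities. So the plan has at least $n(n+1)/2$ actions. □

In particular, shortest plans for the actions of $\mathcal P_n$ have length $O(n^2)$ between any two states. This remains true after adding any fixed number of actions.

**Corollary 2.** *For every fixed $r\ge0$, STRIPS$_1^1$ tasks of surplus at most $r$ have shortest plans of length $O(n^3)$, and plan existence for them is NP-complete.*

**Proof.** The length bound and membership in NP follow from Theorem 1 and $d\le n$.

For hardness we adapt Bylander's (1994) reduction to complete goal states. Given a CNF formula, use variables $t_i,f_i$ for each of its variables $x_i$, variables $e_j,c_j$ for each clause, and one more variable $u$. All start false. The goal makes every $e_j$ false and everything else true. The actions are:

- $\langle\bar f_i,t_i\rangle$ and $\langle\bar t_i,f_i\rangle$;
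- $\langle t_i,e_j\rangle$ if clause $j$ contains $x_i$, and $\langle f_i,e_j\rangle$ if it contains $\neg x_i$;
- $\langle e_j,c_j\rangle$ and $\langle\bar u,\bar e_j\rangle$;
- $\langle u,t_i\rangle$, $\langle u,f_i\rangle$, and an action without a precondition that sets $u$.

The literal graph is acyclic, so the surplus is zero. Given a satisfying assignment, set the corresponding $t_i$ or $f_i$. Then set each $e_j$ and $c_j$, reset the $e_j$, set $u$, and set the remaining $t_i$ and $f_i$.

Conversely, a plan must set and reset every $e_j$ before it sets $u$. Until then, at most one of $t_i,f_i$ ever becomes true. These choices satisfy every clause. □

Each cluster lies within a strongly connected component of the causal graph. So the cubic bound also holds whenever those components have bounded size. As noted in the introduction, with two preconditions even components of size one allow PSPACE-completeness.

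For growing surplus, counting markings gives a better bound than Theorem 1.

**Theorem 2.** *Every solvable STRIPS$_1^1$ task with $n$ variables and surplus $r$ has a plan of length $(2+n/(r+1))^{O(r+1)}$. In particular, this length is $2^{o(n)}$ if $r=o(n)$.*

**Proof.** Fix a segment and a cluster with a fast variable. Declare at least one of its fast variables special.

Every arc of $D$ lies on a directed cycle of length four, so the connected components of $D$ are strongly connected. Each contains a visible transition. Otherwise its variables would be closed under cyclic edges, and would form the whole cluster without a special variable. Choose a visible *root* in each component.

Lift the visible part of $\rho$ by Lemma 6, and consider the markings directly after the visible firings. They are distinct, because the lifted sequence is tight. We claim that each is determined by three pieces of data:

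1. the marking of the special variables;
2. the number $\min(h(a_0),m)$ for each root $a_0$;
3. the differences $h(a)-h(b)$ between visible transitions in the same component.

Indeed, the other places are determined by the differences of firing counts within components. If $h(a_0)<m$, items 2 and 3 give all counts in that component, by (1). If $h(a_0)\ge m$, then $h(a_0)-w(t,a_0)\ge0$ throughout the component. The outer maximum in (1) is then redundant, and item 3 gives all differences.

Item 1 has at most $2^s$ values. The numbers in item 2 never decrease, so together they take at most $sm+1$ values along the run.

For item 3, list the visible transitions of each component along a depth-first tour of a spanning tree. Consecutive ones are at distances $\ell_i$ with $\sum_i\ell_i\le2m$. Adjacent transitions in $D$ have counts differing by at most one. So item 3 has at most

$$\prod_i(2\ell_i+1)\le(1+4m/s)^s$$

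values, by the inequality of arithmetic and geometric means.

The cluster therefore has at most $X=2^s(sm+1)(1+4m/s)^s$ visible firings in the segment. Each of its transitions fires at most $X+m$ times. By Lemmas 3 and 7, at most $N+1$ segments contain regular moves of this cluster.

Adding the slow and irregular moves, the plan length is at most $X$ times a polynomial in $n$, since $r\le4n^2$ and $d\le n$. Finally, $1+4m/s\le2+n/(r+1)$. Polynomial factors are absorbed because $(1+n/(r+1))^{r+1}\ge n$. □

## Conclusion

A bounded number of extra achievers cannot raise the growth of shortest STRIPS$_1^1$ plans above quadratic. The small solution hypothesis holds for every fixed bound on the surplus, whatever the number of actions outside cycles. Experiments that add a few actions to long rings therefore cannot refute it.

We have not settled the hypothesis for unrestricted surplus. We also do not know whether the factor $d+1$, or any dependence on $r$, is necessary. Lemmas 3 and 4 hold for all tasks, however, so what remains is to bound the length of a single deterministic segment.
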